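# An Efficient Algorithm for Bandit Linear Optimization with $\sqrt{nT\log N}$ Regret against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm for bandit linear optimization over any set of $N$ actions in $\mathbb R^n$ whose regret is $O^*(\sqrt{nT\log N})$ *with high probability against an adaptive adversary*. It accesses the set only through a linear optimization oracle and does not know $N$. On an arbitrary convex body it achieves $O^*(n\sqrt T)$, improving on $O^*(n^2\sqrt T)$. Both rates are optimal in the worst case, up to logarithms. The usual route to such guarantees bounds the estimation variance at every action, which an oracle cannot do accurately enough. We instead bound the estimation noise itself by linear functions, built from Gaussian perturbations at every dyadic time scale.

## 1 Introduction

A courier who crosses a city each morning learns how long her own route took and nothing more. If the traffic is indifferent to her, her errors in judging the other routes tend to average out. If it is arranged by a rival who watches her, each error can be noticed and exploited. She would like to keep a margin of safety on every route, but there are too many to list. All she can compute is the best route for given travel times.

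This is bandit linear optimization against an *adaptive* adversary. On each of $T$ rounds a player picks $a_t\in\mathcal A\subset\mathbb R^n$ and observes only $f_t(a_t)$, where the linear loss $f_t$ may depend on her earlier choices. Her regret is

$$R_T=\sum_{t=1}^T f_t(a_t)-\min_{u\in\mathcal A}\sum_{t=1}^T f_t(u).$$

Abernethy, Hazan and Rakhlin [1] gave the first efficient algorithm with $O^*(\mathrm{poly}(n)\sqrt T)$ expected regret against a comparator $u$ fixed in advance. They left the adaptive case open. Their Appendix B proposes adding linear upper bounds on the player's uncertainty, and notes the difficulty of constructing such bounds for general sets.

The statistical side of the question is now understood. With $N$ actions, exponential weights achieves $O(\sqrt{nT\log N})$ in expectation [8], and a variant does so with high probability [20]. These methods store a weight for each action, and $N$ is typically exponential. The efficient methods lose in the rate, the type of guarantee, or the class of sets:

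| | Regret, up to logarithms | Action sets | Adaptive, high probability | Efficient |
|---|---|---|---|---|
| Bubeck et al. [8] | $\sqrt{nT\log N}$ | finite | no | no |
| Zimmert and Lattimore [20] | $\sqrt{nT\log N}$ | finite | yes | no |
| Hazan and Karnin [12] | $n\sqrt T$ | convex | no | yes |
| Lee et al. [13] | $n^{7/2}\sqrt T$ | convex | yes | yes |
| Zimmert and Lattimore [20] | $n^2\sqrt T$ | convex | yes | yes |
| Maiti et al. [14] | $\sqrt{nT\log N}$ | paths in acyclic graphs | yes | yes |
| **This paper** | $\sqrt{nT\min\{\log N,n\}}$ | **all** | **yes** | **yes** |

We show that the ability to solve the offline problem suffices for the optimal rate in its strongest form. The rate matches the lower bound $\Omega(\sqrt{nT\log N/\log n})$ of [14] up to logarithms. This is optimality over all sets of a given dimension and size. Particular sets can be easier, such as the ball centered at the origin [8, 15].

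## 2 Notation and Motivation

Let $\mathcal A\subset\mathbb R^n$ be compact. The player has an oracle that maximizes any given linear function over $\mathcal A$. At each time step $t=1$ to $T$:

- The adversary, knowing the entire past, chooses an affine function $f_t$ with $|f_t|\le1$ on $\mathcal A$.
- The player, using fresh randomness, chooses $a_t\in\mathcal A$.
- The player suffers and observes $f_t(a_t)$.

We count oracle calls, real arithmetic operations and random draws. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes universal constants. Given $T\ge3$ and $\delta\in(0,1/2)$, put $L=\log(T/\delta)$. The notation $O^*$ hides powers of $L$.

**Coordinates.** Replace each $a$ by $(1,a)$ and pass to the span of these vectors, which has dimension $d\le n+1$. With $O(d^2\log d)$ oracle calls one finds a 2-approximate barycentric spanner [5]: $d$ actions in terms of which every action has coefficients in $[-2,2]$. Taking them as the basis, we may assume

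$$e_1,\dots,e_d\in\mathcal A\subset[-2,2]^d,\qquad \mathbf 1^\top a=1\ \text{ for all }a\in\mathcal A .$$

Losses are now vectors $f_t\in[-1,1]^d$.

**Size.** Measure the distance between two actions by the largest difference between their values under an admissible loss. From now on, $N$ is the least number of sets of diameter at most $T^{-8}$ that cover $\mathcal A$. Then $N\le|\mathcal A|$. A grid in $[-2,2]^d$ also gives $\log N\le 9d\log T$ whenever $T\ge4d$.

The rest of this section describes the earlier ideas behind the algorithm.

### 2.1 Algorithms Based on Confidence Bonuses

The standard approach to high-probability bounds [4, 6, 2, 20] builds an unbiased estimate of $f_t$ and gives each action a bonus proportional to the variance of its estimated loss. An optimal exploration design makes these variances $O(n)$. A union bound over the actions then gives $\sqrt{nT\log N}$.

### 2.2 The Dilemma of Optimism

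The variance is a convex quadratic function of the action, and a linear oracle cannot maximize it. For example, add to the unit ball two points $\pm\lambda v$, where $v$ is a random unit vector and $\lambda$ is a small multiple of $\sqrt{n/\log q}$. With high probability, $q$ queries never reveal them (cf. [7]). Yet uniform exploration of the sphere can leave a variance of order $\lambda^2n$ at these points.

Such points are invisible only because they contribute little to the *Gaussian width* of the set. This suggests working with widths, which an oracle can estimate.

### 2.3 Gaussian Perturbations and the Curse of Adaptivity

Talagrand's comparison theorem bounds the supremum of sub-Gaussian noise by a Gaussian width, provided that a bound on the covariance is fixed beforehand. Here the covariance depends on the player's exploration, which the adversary steers after seeing the noise. Our main step is to commit to the covariance in installments, at all dyadic time scales, and to explore in a way that keeps the installments cheap.

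Several ingredients are borrowed. Gaussian smoothing as a potential is from [3], and potentials on regret vectors are from [11]. Wei [19] lets a Gaussian perturbation track the accumulated covariance of the estimates and controls it by a log-determinant. He obtains $O^*(n^{5/4}\sqrt T)$ expected regret against a fixed comparator from an oracle, and our main account below is a variant of his scheme. The way $\log N$ enters follows the information-theoretic analysis of Thompson sampling [16]. The dyadic decomposition is the classical device of Rademacher and Menshov.

## 3 Main Result

We first state the algorithm and its guarantee. Section 4 describes the potential function, and Section 5 constructs the linear bounds on the noise. Section 6 outlines the proof and Section 7 gives applications. The complete analysis is in Section 8, and the implementation is in Section 9.

Let $K$ be the power of two in $[4T,8T)$. For a large universal constant $C_0$, set

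$$\Lambda=1+\log_2K,\qquad \kappa=C_0L^{3/2},\qquad \sigma=T^{-2},\qquad \alpha=T^{-12},\qquad \nu=T^{20}.$$

Let $h(\theta)=\max_{a\in\mathcal A\cup\{0\}}\theta^\top a$, and let $a(\theta)$ be a maximizer. The vectors $g,g'$ are always independent standard Gaussians in $\mathbb R^d$.

**Accounts.** An *account* is a pair $(\theta,A)\in\mathbb R^d\times\mathbb R^{d\times d}$. The routine Sample$(\theta,A)$ draws $\nu$ independent copies $a_i$ of the perturbed leader $a(\theta+Ag+\sigma g')$. It attaches to each a *label* $m_i\in\mathbb R^d$, a short substitute for $g$ that is computed in Section 9. We write

$$\hat x=\frac1\nu\sum_i a_i,\qquad \hat G=\frac1\nu\sum_i a_im_i^\top .$$

The algorithm keeps $\Lambda$ accounts open: a main account $\star$, and one for each level $j=0,\dots,\log_2K-1$.

**Estimates.** Given samples from all open accounts, the *pool* is the list of all nonzero sampled actions, together with one extra copy of $e_1$. Let $x$ be the mean of the pool. We assign tags $z\in\mathbb R\times(\mathbb R^d)^\Lambda\times\mathbb R^d$, with all unspecified entries zero:

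- Every member of the pool has first coordinate $1$.
- A sample from account $j$ also carries its label in block $j$.
- Separately from the pool, each basis action $e_i$ carries $e_i$ in the last block.

The distribution $\pi$ on pairs $(a,z)$ draws uniformly from the pool with probability $1-1/T$, and uniformly from the basis actions otherwise. Define

$$X=\mathbb E_\pi[az^\top],\qquad w(z)=(XX^\top)^{-1}Xz,\qquad r(z)=(x^\top w(z))\mathbf 1-w(z).\tag{1}$$

---

**Algorithm 1** Bandit Linear Optimization against an Adaptive Adversary

Input: $T,\delta,\eta$. Set $B=I$. Open the main account at $(0,I)$ and the others at $(0,0)$.

For each epoch $i=1,\dots,K$, perform $1/\alpha$ *ticks*, each consisting of the following steps.

1. Call Sample on every open account, and let $\bar x$ be the average of the $\hat x_j$. If $\sum_j|\hat x_j-\bar x|^2>T^{-8}$, make the *transfer* $\theta_j\leftarrow\theta_j-T^{-3}(\hat x_j-\bar x)$ for all open $j$, and repeat this step.
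2. Form $\pi$ and $r(z)$. Put $v(z)=B^{-1}r(z)$.
3. If some $z$ in the support of $\pi$ has $|v(z)|>\eta/\kappa$, set $M=v(z)v(z)^\top/|v(z)|^2$.
4. Otherwise set $M=\kappa^2\,\mathbb E_\pi[vv^\top]$ and toss a coin. With probability $\alpha$, draw $(a,z)\sim\pi$, **play** $a$, observe the loss $y$, and add $y\,r(z)$ to $\theta_\star$.
5. Add $\alpha BM$ to $B$ and to the matrix of every open account.

At the end of epoch $i$, for each level $j$ such that $2^j$ divides $i$, *close* its account and open a new one at $(0,0)$. Closed accounts never change. Stop after $T$ plays.

---

**Theorem 3.1.** *Let $\mathcal A\subset\mathbb R^n$ be compact, and set $\eta=\sqrt{d\log T/T}$. Algorithm 1 can be implemented with $\mathrm{poly}(n,T)$ operations and oracle calls, without knowledge of $N$. Against any adaptive adversary, with probability at least $1-\delta$,*

$$R_T\le C\sqrt{nT(\log N+L)}\;L^{7/2}.$$

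*In particular, $R_T=O^*\big(\sqrt{nT\min\{\log|\mathcal A|,\,n\}}\big)$.*

Since $R_T\le2T$ always holds, we assume from now on that

$$T\ge C_1dL^8\tag{2}$$

for a constant $C_1$ that is large compared with $C_0$. Otherwise any strategy satisfies the bound. Put

$$\rho^2=8\log(N+1)+128\log T .$$

By (2), each of $d$, $L$, $\kappa^2$ and $\rho^2\Lambda^3$ is at most $T/1000$. We use this freely.

## 4 Gaussian Potentials

The *value* of an account is

$$\phi(\theta,A)=\mathbb E\,h(\theta+Ag+\sigma g').$$

With $a=a(\theta+Ag+\sigma g')$, its gradients in $\theta$ and in $A$ are

$$x(\theta,A)=\mathbb E\,a,\qquad G(\theta,A)=\mathbb E[ag^\top].$$

For an open account $j$ we call them $x_j$ and $G_j$. The next two lemmas are proved in the Appendix.

**Lemma 4.1.**

(a) *$\phi(\theta,A)\ge\mathbb E\,h(\theta+Ag)\ge h(\theta)$ and $\phi>0$. Also $\phi(0,0)\le2d\sigma$ and $\phi(0,I)\le3d$.*

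(b) *$\phi$ is $2\sqrt d$-Lipschitz in $A$ for the Frobenius norm, and $|G^\top\mathbf 1|\le1$.*

(c) *For every vector $q$ and matrix $E$,*
$$\phi(\theta+q,A+E)\le\phi(\theta,A)+q^\top x+\mathrm{tr}(G^\top E)+\frac{\sqrt d}{\sigma}\big(|q|^2+\|E\|_F^2\big).$$

Part (c) is adequate for the very small updates in steps 1 and 5. A play is a larger update and needs a bound in the local norm.

**Lemma 4.2.** *If $B$ is invertible and $|B^{-1}r|\le1/\kappa$, then, with $x$ and $G$ evaluated at $(\theta,B)$,*

$$\phi(\theta+r,B)\le\phi(\theta,B)+r^\top x+2|G^\top r|\,|B^{-1}r|+2\sqrt d\,|r|\,e^{-\kappa^2/8}.$$

The following lemma, proved in Section 9, is the only place where $N$ enters.

**Lemma 4.3.** *Sample runs in polynomial time. With probability at least $1-e^{-T}$ it is* accurate, *meaning that*

$$|\hat x-x|\le T^{-6},\qquad\|\hat G-G\|_F\le T^{-6},\qquad\max_i|m_i|\le\rho .$$

## 5 Linear Upper Bounds on Adaptive Noise

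### 5.1 Noise with a Prescribed Covariance

Let $\omega(\mathcal T)=\mathbb E\sup_{q\in\mathcal T}g^\top q$ be the Gaussian width of a bounded set $\mathcal T$. If $0\in\mathcal T$, then

$$\sup_{q\in\mathcal T}|q|\le\sqrt{2\pi}\,\omega(\mathcal T),\tag{3}$$

because $\mathbb E\max\{0,g^\top q\}=|q|/\sqrt{2\pi}$. The Appendix derives the next lemma from Talagrand's theorem. We write $\mathbb E_s$ for expectation conditional on the past $\mathcal F_s$.

**Lemma 5.1.** *Let $(\xi_s)$ be a finite martingale difference sequence in $\mathbb R^d$ with $|\xi_s|\le b$ and $\sum_s\mathbb E_s\xi_s\xi_s^\top\preceq b^2I$ almost surely. For any fixed bounded set $\mathcal T\ni0$, with probability at least $1-\delta'$,*

$$\sup_{q\in\mathcal T}\ q^\top\sum_s\xi_s\le Cb\,\omega(\mathcal T)\log(2d/\delta').$$

### 5.2 Noise with an Adaptive Covariance

Number the ticks $s=0,\dots,K/\alpha-1$. Let $M_s$ be $\mathcal F_s$-measurable with $0\preceq M_s\preceq I$, and set

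$$B_0=I,\qquad B_{s+1}=B_s(I+\alpha M_s),\qquad Q_s=B_sM_sB_s^\top .$$

A *window* $c=[s',s_c)$ is the interval of ticks making up epochs $k2^j+1,\dots,(k+1)2^j$, for some $k$ and some $0\le j<\log_2K$. Its matrix is $A_c=B_{s_c}-B_{s'}$. We add an initial window with $s_c=0$ and $A_c=I$. There are at most $2K$ windows.

**Proposition 5.2.** *Let $\zeta_s$ be $\mathcal F_{s+1}$-measurable, with*

$$\mathbb E_s\zeta_s=0,\qquad|B_s^{-1}\zeta_s|\le2/\kappa,\qquad\mathbb E_s\zeta_s\zeta_s^\top\preceq\alpha\kappa^{-2}Q_s.\tag{4}$$

*For each window let $\theta_c$ be any $\mathcal F_{s_c}$-measurable vector. With probability at least $1-\delta/4$,*

$$\sum_s\zeta_s^\top u\le\sum_c\big(2\phi(\theta_c,A_c)-\theta_c^\top u\big)\qquad\text{for all }u\in\mathcal A.\tag{5}$$

*On the same event, (5) holds with $\zeta_s+\zeta_s'$ in place of $\zeta_s$, for all vectors $\zeta_s'$ with $\sum_s|B_s^{-1}\zeta'_s|\le1/\kappa$.*

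*Proof.* We split the noise among the windows that have already ended, so that each share satisfies the hypotheses of Lemma 5.1.

*Step 1: the ended windows supply enough covariance.* Let $V_s=B_sB_s^\top$. Since $V_{s+1}=B_s(I+\alpha M_s)^2B_s^\top$,

$$V_s+2\alpha Q_s\preceq V_{s+1}\preceq(1+\alpha)^2V_s.\tag{6}$$

Let $s_0$ be the first tick of the epoch containing $s$. The binary expansion of the number of completed epochs writes $B_{s_0}$ as a sum of at most $\Lambda$ matrices $A_c$ with $s_c\le s$. By (6) and Cauchy–Schwarz,

$$V_{s+1}\preceq e^2V_{s_0}\preceq8\Lambda\sum_{c:\,s_c\le s}A_cA_c^\top .$$

Define the unspent covariance before and after tick $s$ by

$$P_s=\sum_{c:\,s_c\le s}A_cA_c^\top-\frac{\alpha}{8\Lambda}\sum_{s'<s}Q_{s'},\qquad P_s'=P_s-\frac{\alpha}{8\Lambda}Q_s .$$

By (6) again, $\alpha\sum_{s'\le s}Q_{s'}\preceq V_{s+1}/2$. Therefore

$$P_s\succeq P'_s\succeq\frac{V_s}{16\Lambda}\succ0,\qquad P_{s+1}=P_s'+\sum_{c:\,s_c=s+1}A_cA_c^\top.\tag{7}$$

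*Step 2: splitting the noise.* For $s\ge s_c$ define

$$W_{c,s_c}=A_c^\top,\qquad W_{c,s+1}=W_{c,s}P_s^{-1}P'_s,\qquad\xi_{c,s}=W_{c,s}P_s^{-1}\zeta_s .$$

Induction from $P_0=I$, using (7), gives $\sum_{c:\,s_c\le s}A_cW_{c,s}=P_s$. With $\Xi_c=\sum_{s\ge s_c}\xi_{c,s}$, it follows that

$$\sum_s\zeta_s=\sum_cA_c\Xi_c.\tag{8}$$

Fix $c$, drop it from the subscripts, and put $U_s=W_sP_s^{-1}W_s^\top\succeq0$. Since $P_{s_c}\succeq A_cA_c^\top$, we have $U_{s_c}\preceq I$. Since $P_{s+1}\succeq P'_s$,

$$U_{s+1}\preceq W_sP_s^{-1}P_s'P_s^{-1}W_s^\top=U_s-\frac{\alpha}{8\Lambda}W_sP_s^{-1}Q_sP_s^{-1}W_s^\top\preceq U_s-\frac{\kappa^2}{8\Lambda}\,\mathbb E_s\xi_s\xi_s^\top .$$

Thus $U_s\preceq I$ throughout, and $\sum_s\mathbb E_s\xi_s\xi_s^\top\preceq8\Lambda\kappa^{-2}I$. Moreover, for every vector $\zeta$,

$$|W_sP_s^{-1}\zeta|^2\le\|U_s\|\;\zeta^\top P_s^{-1}\zeta\le16\Lambda\,|B_s^{-1}\zeta|^2.\tag{9}$$

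The matrices $W_s$ and $P_s$ are $\mathcal F_s$-measurable. Hence $(\xi_s)_{s\ge s_c}$ satisfies the hypotheses of Lemma 5.1 with $b=8\sqrt\Lambda/\kappa$.

*Step 3: one window.* Write $\phi_c=\phi(\theta_c,A_c)$ and $D_c(u)=2\phi_c-\theta_c^\top u$. By Lemma 4.1(a), $D_c(u)\ge\phi_c>0$ on $\mathcal A\cup\{0\}$. Consider the $\mathcal F_{s_c}$-measurable set

$$\mathcal T_c=\{A_c^\top u/D_c(u):u\in\mathcal A\cup\{0\}\}.$$

Let $Y=h(\theta_c+A_cg)\ge0$. Then $g^\top A_c^\top u\le Y-\theta_c^\top u\le Y+D_c(u)$, so

$$\omega(\mathcal T_c)\le1+\mathbb E_gY/\phi_c\le2 .$$

Apply Lemma 5.1 conditionally on $\mathcal F_{s_c}$, with $\delta'=\delta/(8K)$. Since $b\log(2d/\delta')\le C/C_0$, a large $C_0$ gives $\sup_{q\in\mathcal T_c}q^\top\Xi_c\le1/2$. That is,

$$(A_c\Xi_c)^\top u\le D_c(u)/2\qquad\text{for all }u\in\mathcal A.$$

A union bound over $c$, together with (8), proves (5).

Finally, split the $\zeta'_s$ by the same linear maps. By (9), the resulting sums satisfy $|\Xi'_c|\le b/2$. By (3), $\sup_{q\in\mathcal T_c}q^\top\Xi_c'\le3b\le1/2$. The unused half of each $D_c$ therefore covers them. □

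## 6 Sketch of Proof

Let $\Phi$ be the sum of the values of all accounts, open or closed. We include one closed account $(0,I)$ for the initial window.

Transfers preserve the sum of the vectors $\theta$, so this sum is the estimated regret, viewed as a linear function of the comparator. The closed accounts are exactly the windows of Proposition 5.2, and their linear bounds absorb the estimation noise. The true regret is thus essentially at most $2\Phi$.

It remains to see why $\Phi$ grows slowly. Transfers are gradient steps on $\Phi$, and they stop when all open accounts recommend nearly the same mean action. The player can then sample from all of them, and a play leaves $\Phi$ almost unchanged to first order.

Sampling from account $j$ has a further effect: it forces $|G_j^\top r|=O^*(\rho)$ for every possible estimate $r$. So an estimate can be large only in directions to which no open account is sensitive. Consequently an epoch of ordinary ticks costs $O^*(\rho\eta)$. Step 3 costs $O^*(\rho/\eta)$ per unit increase of $\log\det B$, and $\log\det B=O(d\log T)$. The total is $O^*(\rho(\eta T+d/\eta))$.

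## 7 Application to Online Shortest Paths and Other Combinatorial Problems

**Corollary 7.1.** *Let $\mathcal A\subset\{0,1\}^n$ consist of vectors with at most $m$ ones, and suppose that linear functions can be optimized over $\mathcal A$ in polynomial time. If every action has loss in $[-1,1]$, a polynomial-time algorithm achieves regret $O^*(\sqrt{mnT})$ with high probability against an adaptive adversary.*

This follows from Theorem 3.1 and $|\mathcal A|\le(n+1)^m$. In a graph $(V,E)$ it gives $O^*(\sqrt{|V||E|T})$ for perfect matchings, spanning trees and arborescences, where the efficient bound of [20] is of order $|E|^2\sqrt T$. It also applies to the common bases of two matroids. Efficient implementations of exponential weights [9] need a counting or sampling algorithm for the family, and here none is required.

For paths in an acyclic graph, Theorem 3.1 recovers the rate of [14] up to logarithms. In a general directed graph, consider the source-sink walks of at most $\ell$ edges, represented by their edge counts. Dynamic programming optimizes weights of either sign, so the regret is $O^*(\sqrt{\ell|E|T})$. Unrolling the graph into an acyclic one would instead multiply the dimension by $\ell$.

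## 8 Proof of the Regret Bound

In this section $\eta$ may be any number in $[\kappa/T,1]$. By (2), this includes the value in Theorem 3.1. Put $\gamma=13\rho\Lambda^{3/2}$.

### 8.1 Unbiasedness and Size of the Estimates

**Lemma 8.1.** *In step 2, every $f\in\mathbb R^d$ satisfies*

$$\mathbb E_\pi[(f^\top a)\,r(z)]=(f^\top x)\mathbf 1-f.\tag{10}$$

*If the current samples are accurate, then every $r=r(z)$ in the support of $\pi$ satisfies*

$$|r|\le T^3,\qquad\sum_{j\text{ open}}|G_j^\top r|\le\gamma,\qquad|x_\star^\top r|\le2/T.$$

*Proof.* Let the pool have $p\nu$ members, so that $0<p\le2\Lambda$. In block form,

$$X=\Big[\,(1-\tfrac1T)\,x\ \Big|\ \big(\tfrac{1-1/T}{p}\,\hat G_j\big)_j\ \Big|\ \tfrac1{dT}I\,\Big].$$

The last block makes $XX^\top$ invertible. By (1), $\mathbb E_\pi[w\,a^\top]=I$, which gives (10).

The vector $X^\top w$ is an orthogonal projection of $z$. For accurate samples it therefore has length at most $\sqrt{1+\rho^2}\le2\rho$. Reading off the blocks,

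$$|x^\top w|\le4\rho,\qquad\Big(\sum_j|\hat G_j^\top w|^2\Big)^{1/2}\le8\rho\Lambda,\qquad|w|\le2\rho dT.$$

Hence $|r|\le6\rho dT\le T^3$. Using $|G_j^\top\mathbf 1|\le1$,

$$\sum_j|G_j^\top r|\le4\rho\Lambda+8\rho\Lambda^{3/2}+\Lambda T^{-6}|w|\le\gamma .$$

For the last claim, $\mathbf 1^\top x=1$ gives $x^\top r=0$. Since $px=\Lambda\bar x+e_1/\nu$, we get $|\bar x^\top r|\le|r|/\nu$. Step 1 has ended, so $|x_\star-\bar x|\le T^{-4}+T^{-6}$. Together these give $|x_\star^\top r|\le2/T$. □

### 8.2 Growth of the Potential

**Lemma 8.2.** *As long as all calls to Sample are accurate,*

$$\Phi\le C\gamma\kappa\Big(\eta T+\frac{d\log T}{\eta}\Big).\tag{11}$$

*Moreover, step 3 is taken on at most $T/\alpha$ ticks, and there are at most $2T^{14}$ transfers.*

*Proof.* We go through the ways in which $\Phi$ changes.

*Opening accounts.* The two accounts $(0,I)$ contribute at most $6d$. At most $3K$ accounts are opened at $(0,0)$, and they contribute at most $6Kd\sigma\le1$ in total. Closing an account does not change $\Phi$.

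*Transfers.* Let $\Delta_j=\hat x_j-\bar x$ and $\Delta^2=\sum_j|\Delta_j|^2>T^{-8}$. Since $\sum_j\hat x_j^\top\Delta_j=\Delta^2$, Lemma 4.1(c) bounds the change in $\Phi$ by

$$-T^{-3}\big(\Delta^2-T^{-6}\sqrt\Lambda\,\Delta\big)+\sqrt d\,T^{-4}\Delta^2\le-\tfrac12T^{-3}\Delta^2\le-\tfrac12T^{-11}.\tag{12}$$

*Matrix updates.* The increment $E=\alpha BM$ equals $\alpha\,rv^\top/|v|^2$ after step 3, and $\alpha\kappa^2\,\mathbb E_\pi[rv^\top]$ after step 4. In both cases Lemma 8.1 gives $\|E\|_F\le\alpha T^4$.

There are at most $8T/\alpha$ ticks, so $\|B\|\le T^6$ and $\log\det B\le6d\log T$. The determinant never decreases, and step 3 multiplies it by $1+\alpha\ge e^{\alpha/2}$. Step 3 is therefore taken at most $12d\log T/\alpha\le T/\alpha$ times.

By Lemma 8.1, the first-order term $\sum_j\mathrm{tr}(G_j^\top E)$ is at most $\alpha\gamma\kappa/\eta$ after step 3, and at most $\alpha\gamma\kappa\eta$ after step 4. Over all ticks, these bounds add up to at most

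$$\gamma\kappa\Big(\frac{12d\log T}{\eta}+8\eta T\Big).$$

The second-order terms of Lemma 4.1(c) add up to at most $(8T/\alpha)\cdot\Lambda\sqrt d\,T^2\cdot\alpha^2T^8\le8$.

On a tick with a play, $\theta_\star$ changes before step 5. For the main account on such a tick we use Lemma 4.1(b) instead, at a cost of $2\sqrt d\,\|E\|_F\le1/T$.

*Plays.* The matrix of the main account is always $B$. At a play we have $|y|\le1$ and $|B^{-1}r|\le\eta/\kappa$. By Lemmas 4.2 and 8.1, the increase in $\Phi$ is at most

$$\frac2T+\frac{2\gamma\eta}{\kappa}+2\sqrt d\,T^3e^{-\kappa^2/8}\le\frac3T+\frac{2\gamma\eta}{\kappa},$$

and there are at most $T$ plays.

Thus the initial value of $\Phi$ plus all of its increases is at most the right side of (11), which is below $T^3$. Since $\Phi\ge0$, inequality (12) allows at most $2T^{14}$ transfers. □

### 8.3 Proof of Theorem 3.1

By Lemma 8.2, fewer than $T^{15}$ calls to Sample are made while all calls are accurate. By Lemma 4.3, they are all accurate except with probability $T^{15}e^{-T}\le\delta/4$.

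In that case the ticks cannot run out before $3T/\alpha$ coins have been tossed. By the Chernoff bound, that many coins produce $T$ plays except with probability $e^{-2T/3}\le\delta/4$.

For the analysis, let any ticks remaining after the algorithm stops run idle, with $M_s=0$ and with accounts closing on schedule. Let $\mathcal F_s$ contain everything determined before the coin of tick $s$, including the loss of the pending round.

Write $x_t$ and $r_t$ for the pool mean and the vector $r(z)$ at the $t$-th play. If that play occurs on tick $s$, set

$$\zeta_s=(f_t^\top x_t)\mathbf 1-f_t-(f_t^\top a_t)\,r_t .$$

On all other ticks set $\zeta_s=0$.

We check (4). By (10), conditionally on $\mathcal F_s$ and on a play, $-\zeta_s$ is the centered version of $(f_t^\top a)\,r(z)$. Hence $\mathbb E_s\zeta_s=0$ and $|B_s^{-1}\zeta_s|\le2\eta/\kappa$. On a tick that reaches step 4,

$$\mathbb E_s\zeta_s\zeta_s^\top\preceq\alpha\,\mathbb E_\pi[rr^\top]=\alpha\kappa^{-2}Q_s .$$

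Also $\mathrm{tr}\,M_s\le1$ on every tick. None of this requires accurate samples. So Proposition 5.2 applies to the closed accounts, and (5) holds except with probability $\delta/4$.

The vectors $\theta$ of all accounts sum to $\sum_t(f_t^\top a_t)\,r_t$. Using $\mathbf 1^\top u=1$, then (5), then Lemma 4.1(a), we obtain for every $u\in\mathcal A$

$$\begin{aligned}
\sum_tf_t^\top(x_t-u)&=\sum_{j\text{ open}}\theta_j^\top u+\sum_{c\text{ closed}}\theta_c^\top u+\sum_s\zeta_s^\top u\\
&\le\sum_{j\text{ open}}\phi(\theta_j,A_j)+2\sum_{c\text{ closed}}\phi(\theta_c,A_c)\ \le\ 2\Phi .
\end{aligned}\tag{13}$$

Finally, $f_t^\top(a_t-x_t)$ lies in $[-2,2]$ and has conditional mean at most $2/T$. By Azuma's inequality, its sum is at most $C\sqrt{TL}$ except with probability $\delta/4$.

Combining this with (11) and (13), and using $\gamma\kappa\le C\rho L^3$, we have with probability at least $1-\delta$

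$$R_T\le C\rho L^3\Big(\eta T+\frac{d\log T}{\eta}\Big).\tag{14}$$

The choice $\eta=\sqrt{d\log T/T}$ gives the stated bound. The running time is treated in Section 9. □

### 8.4 Corrupted Feedback

Suppose that after seeing $a_t$ the adversary may report $f_t^\top a_t+c_t\in[-1,1]$, where $\sum_t|c_t|\le\mathcal C$ for a known $\mathcal C\ge1$.

**Corollary 8.3.** *With $\eta=\min\{\sqrt{d\log T/T},\,1/\mathcal C\}$, with probability at least $1-\delta$,*

$$R_T\le C\sqrt{\log N+L}\;L^4\big(\sqrt{nT}+n\,\mathcal C\big).$$

*Proof.* If $\eta<\kappa/T$, the bound exceeds $2T$. Otherwise Lemma 8.2 holds unchanged. In (13), each $\zeta_s$ is replaced by $\zeta_s+\zeta'_s$, where $\zeta_s'=-c_tr_t$ on the tick of the $t$-th play and $\zeta_s'=0$ on other ticks. We have $\sum_s|B_s^{-1}\zeta_s'|\le\mathcal C\eta/\kappa\le1/\kappa$. So the last part of Proposition 5.2 applies, and (14) follows. □

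A total corruption of $\sqrt{T/n}$ is thus tolerated at no polynomial cost. For larger $\mathcal C$, the inefficient algorithm of Di and Gu [10] has a corruption term that is smaller by a factor $\sqrt{\log N}$. We do not close that gap.

## 9 Efficient Implementation

We now specify Sample. Given the draws $g_i$ and their perturbed leaders $a_i$, try the radii $\varrho=1,2,4,\dots$ in turn. For each, solve the convex problem

$$\min_{|m_1|,\dots,|m_\nu|\le\varrho}\ \Big\|\frac1\nu\sum_ia_i(m_i-g_i)^\top\Big\|_F\tag{15}$$

to additive accuracy $T^{-6}/4$. The projected subgradient method does this in polynomial time. Accept the first solution whose value is at most $T^{-6}/2$, and declare failure if $\varrho$ exceeds $T$.

*Proof of Lemma 4.3.* Partition $\mathcal A\cup\{0\}$ into at most $N+1$ cells: the cell $\{0\}$, and the cells of a cover defining $N$. Each function $a\mapsto a[i]/2$ is an admissible loss, so every cell has Euclidean diameter at most $2\sqrt d\,T^{-8}$.

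Let $J$ be the cell of $a=a(\theta+Ag+\sigma g')$. Let $p_J$ be the probability of that cell, and put $\mu_J=\mathbb E[g\mid J]$. By Jensen's inequality,

$$e^{|\mu_J|^2}\le\mathbb E\big[e^{\mu_J^\top g}\mid J\big]\le e^{|\mu_J|^2/2}/p_J,$$

so $|\mu_J|^2\le2\log(1/p_J)$.

Set $m=\mu_J$ if $p_J\ge T^{-16}/(N+1)$, and $m=0$ otherwise. Then $|m|\le\rho/2$, and the second case has probability at most $T^{-16}$.

Subtracting from $a$ a fixed point of its cell leaves $\mathbb E[a(g-\mu_J)^\top]$ unchanged. This matrix therefore has Frobenius norm at most $2dT^{-8}$. By Cauchy–Schwarz and $\mathbb E|\mu_J|^2\le d$, the same bound holds for $\mathbb E[a(\mu_J-m)^\top]$. Hence

$$\|\mathbb E[a(m-g)^\top]\|_F\le4dT^{-8}\le T^{-6}/8 .$$

Every entry of $a$, $ag^\top$ and $a(m-g)^\top$ is sub-Gaussian with parameter $O(\rho)$. Since $\nu=T^{20}$, all their empirical means are within $T^{-6}/(8d)$ of their expectations, except with probability $e^{-T}$.

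On this event, the labels just described show that (15) has value at most $T^{-6}/4$ whenever $\varrho\ge\rho/2$. The search thus stops with $\varrho\le\rho$. The accepted labels satisfy $\|\hat G-G\|_F\le T^{-6}/2+T^{-6}/8$, and also $|\hat x-x|\le T^{-6}$. □

The other steps of Algorithm 1 are linear algebra on matrices of polynomial size. To make the time bound hold on every run, we stop the algorithm and play $e_1$ thereafter if Sample fails, if $T^{15}$ calls have been made, or if the ticks run out. These cases lie within the exceptional events of Section 8.3.

The algorithm makes at most $T^{35}$ oracle calls after preprocessing. We have not tried to reduce this exponent or the power of $L$, and the method as stated is not practical. Whether the same regret is attainable with a few oracle calls per round remains open.

## A Proofs

*Proof of Lemma 4.1.* The function $h$ is convex, nonnegative and $2\sqrt d$-Lipschitz. It vanishes at $0$, is positive on an open set, and has gradient $a(\theta)$ almost everywhere. Part (a) and the Lipschitz bound follow from these facts and Jensen's inequality. Also $G^\top\mathbf 1=\mathbb E[g\,1_{\{a\ne0\}}]$, which has length at most one.

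The smoothed function $h_\sigma(\theta)=\mathbb E\,h(\theta+\sigma g')$ has Hessian $\sigma^{-1}\mathbb E[a(\theta+\sigma g')\,g'^\top]$, of norm at most $2\sqrt d/\sigma$. Part (c) follows from Taylor's theorem and the identity $\mathbb E|q+Eg|^2=|q|^2+\|E\|_F^2$. □

*Proof of Lemma 4.2.* Assume $r\ne0$. Put $\tau=|B^{-1}r|$ and $\hat v=B^{-1}r/\tau$. Write $g=s\hat v+g_\perp$, where $s$ has the standard normal density $p$ and is independent of $g_\perp$. The function

$$\psi(s)=\mathbb E\,h_\sigma(\theta+sr/\tau+Bg_\perp)$$

is smooth, convex and $(2\sqrt d\,|r|/\tau)$-Lipschitz. In particular $\int\psi''\le4\sqrt d\,|r|/\tau$.

Let $F(\lambda)=\phi(\theta+\lambda r/\tau,B)=\mathbb E\,\psi(s+\lambda)$. Then $\tau F'(0)=r^\top x$. Gaussian integration by parts gives

$$F''(0)=\mathbb E[s\,\psi'(s)]=r^\top G\hat v/\tau\le|G^\top r|/\tau .$$

Let $0\le\lambda\le\tau\le1/\kappa$. If $s\le\kappa$, then $p(s-\lambda)\le e\,p(s)$. If $s>\kappa$, then $p(s-\lambda)\le e^{-\kappa^2/8}$. Hence

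$$F''(\lambda)=\int\psi''(s)\,p(s-\lambda)\,ds\le\frac{e\,|G^\top r|}{\tau}+\frac{4\sqrt d\,|r|}{\tau}\,e^{-\kappa^2/8}.$$

Taylor's theorem on $[0,\tau]$ completes the proof. □

*Proof of Lemma 5.1.* We use two published results.

- **Matrix Freedman inequality** [17, Theorem 1.2]. Let $Y_s$ be symmetric $d\times d$ martingale differences with $Y_s\preceq I$ and $\sum_s\mathbb E_sY_s^2\preceq I$. Then, for $t\ge0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_sY_s\Big)\ge t\Big]\le d\,e^{-t^2/(2+2t/3)}.$$
- **Talagrand's comparison theorem** [18, Theorems 8.5.5 and 8.6.1]. Suppose $\mathbb E\,e^{q^\top Z}\le e^{|q|^2/2}$ for all $q$, and let $\mathcal T\ni0$ be bounded. Then, for $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{q\in\mathcal T}q^\top Z\le C\Big(\omega(\mathcal T)+t\sup_{q\in\mathcal T}|q|\Big).$$

Scale so that $b=1$. The matrices $Y_s=\xi_s\xi_s^\top-\mathbb E_s\xi_s\xi_s^\top$ satisfy $Y_s\preceq I$ and $\mathbb E_sY_s^2\preceq\mathbb E_s\xi_s\xi_s^\top$. By the first result, $\|\sum_s\xi_s\xi_s^\top\|\le\lambda$ except with probability $\delta'/2$, where $\lambda=C\log(2d/\delta')$.

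Stop the martingale just after the running sum of the $\xi_s\xi_s^\top$ first exceeds $\lambda$ in norm, and call the stopped sum $\Xi$. It equals $\sum_s\xi_s$ except with probability $\delta'/2$. Its increments always satisfy $\sum\xi_s\xi_s^\top\preceq(\lambda+1)I$.

Every real $y$ satisfies $e^{y-y^2/2}\le1+y+y^2/2$. With $y_s=q^\top\xi_s$, the product

$$\prod_s\exp\big(y_s-\tfrac12y_s^2-\tfrac12\mathbb E_sy_s^2\big)$$

is therefore a supermartingale. It follows that $\mathbb E\,e^{q^\top\Xi}\le e^{(\lambda+2)|q|^2/2}$ for all $q$. Apply the second result to $Z=\Xi/\sqrt{\lambda+2}$ with $t^2=\log(4/\delta')$, and use (3). □
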